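# Self-Distillation Lets Rectified Flow Generate Below the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation (SD) is known to lower the velocity risk of a mistuned ridge teacher for rectified flow (RF). That result gives no gain over a tuned teacher, and it does not show that the generated distribution improves. We analyze the Wasserstein error of the generated distribution itself, for linear probing with nonlinear features, non-Gaussian targets, and a temporal basis that resolves the $K$ sampling steps.

Let $\gamma$ be the ratio of features to training interpolants. When $\gamma$ is large, every ridge teacher, every convexly mixed student, and the risk-optimal student return essentially the source noise. On the same interpolants, repeated SD with explicit negative mixing coefficients attains the error guarantee of a probe trained on infinite data, provided $\gamma=K^{o(1)}$.

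We then prove that this gain must be paid for in velocity risk. For Gaussian targets, consider all rotation-equivariant learners that fit each step separately. The least risk compatible with generation error $\varepsilon$ stays bounded if $\gamma<1$ and grows at least polynomially in $1/\varepsilon$ if $\gamma>1$. We find the leading-order exponent for large $\gamma$ and show that SD attains it.

## 1 Introduction

Can a generative model become better by training on its own predictions? Roy, Mukherjee and Patil [1] study this question for rectified flow [2]. RF draws noise $X_0\sim\rho_0$ and data $X_1\sim\rho_1$, forms
$$X_t=(1-t)X_0+tX_1,\qquad u=X_1-X_0,$$
and regresses $u$ on $(t,X_t)$. In [1], a ridge teacher predicts $\widehat u$ at the training interpolants, and a student is fitted to $(1-\xi)u+\xi\widehat u$. The best $\xi\in\mathbb R$ lowers the velocity risk unless the teacher's penalty is stationary. It therefore lowers an upper bound on the generation error.

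A smaller upper bound need not mean a better generator. Two questions remain. Can a student generate better than every teacher? Is velocity risk the right criterion for finding that student?

We answer yes to the first question and no to the second. Below the interpolation threshold, where interpolants are fewer than features, ridge regression shrinks the velocity field even at zero penalty. Repeated negative mixing removes this bias at the cost of a large variance. Velocity risk counts that variance in full, whereas the sampler averages it over its steps.

### 1.1 Contributions and outline

1. **Generation from negative mixing.** Section 3 shows that $k$ rounds of SD can reproduce, on average, $k$ steps of gradient descent on the population loss (Proposition 2). Theorem 4 converts this into a finite-sample bound on generation error. If the rounds use disjoint folds of the interpolants, the coefficients are $\xi_j=-\lambda j/(k+1-j)$ for every target and feature map. The theorem also covers the procedure of [1], repeated without splitting.

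2. **A separation from every teacher.** Theorem 5 shows that far below the threshold, ridge teachers, convex students and the optimal student of [1] barely move the source distribution. This holds for all data-dependent choices of their tuning parameters at once. Thus a student can be consistent while the best teacher does asymptotically no better than returning its input (Corollary 6).

3. **The price in velocity risk.** Theorem 7 shows that accurate generation forces a large velocity risk below the interpolation threshold, and not above it. The lower bound covers arbitrary nonlinear equivariant fitting rules. SD matches its exponent to leading order.

### 1.2 Related work

**Self-distillation.** Dang, Patil and Rinaldo prove strict improvement of ridge prediction risk, on the original covariates [3] and on fresh ones [4]. The polynomial structure of repeated SD appears in [5, 6]. These results concern regression error. Autoguidance [7] and Neon [8] improve image generators by extrapolating away from a degraded model, which resembles negative mixing.

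**Velocity error and sampling error.** Standard guarantees bound Wasserstein error through velocity risk [1, 9, 10], so they cannot certify the students studied here. Hurault et al. [11] compute finer Gaussian error expansions, and Ruthotto and Treister [12] point out that velocity errors may cancel in time. Arsenyan, Vardanyan and Dalalyan [13] show that the variance of a randomized score harms a diffusion sampler much less than its bias; see also [14]. Proposition 3 is a version of this known principle. Our work lies in constructing nearly unbiased fields from too few samples, and in proving what they must cost.

**Debiasing.** Rescaling corrects ridge shrinkage for rotationally invariant designs [15] and can improve minimum-norm interpolation [16]. Other corrections of ridge bias appear in [17, 18]. We borrow from Kong and Valiant [19] and Agarwal, Bullins and Hazan [20] the idea of estimating a polynomial approximation to an inverse covariance by products over independent samples. Our lower bound uses the second-moment identity for spiked Wishart models [21]. The concentration assumption follows Louart and Couillet [22].

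## 2 Rectified flow with linear probing

The population velocity is $v^\star(t,x)=\mathbb E[u\mid X_t=x]$. Let $h=1/K$ and $t_i=ih$, and write $\operatorname{avg}_i$ for the average over $i=0,\dots,K-1$. For matrices, $\|\cdot\|$ is the operator norm.

Given frozen features $\psi_i:\mathbb R^d\to\mathbb R^p$ and heads $W_i\in\mathbb R^{p\times d}$, the sampler is
$$Y_{i+1}=Y_i+hW_i^\top\psi_i(Y_i),\qquad Y_0\sim\rho_0=\mathcal N(0,I_d).$$
We write $\rho_W$ for the law of $Y_K$ with the heads held fixed. Thus $\mathbb E\,\mathcal W_2^2(\rho_{\widehat W},\rho_1)$ is the expected error of a single trained generator.

There are $N=Kn$ independent endpoint pairs, with $n$ assigned to each time $t_i$. At that time, $\Psi_i\in\mathbb R^{n\times p}$ stacks the features and $U_i\in\mathbb R^{n\times d}$ stacks the velocities. The ridge teacher minimizes
$$n^{-1}\|U_i-\Psi_iW_i\|_F^2+\lambda\|W_i\|_F^2$$
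for each $i$. At $\lambda=0$ we take the minimum-norm solution.

This is the model $\phi(t_i,x)=b(t_i)\otimes\psi_i(x)$ of [1], with $m=Kp$ features and training times spread evenly over the grid. Here $b$ can be any complete orthonormal basis of functions on the grid, since ridge predictions are invariant under rotations of the features.

**Assumption 1.** There is a constant $\Lambda\ge1$ such that:

- (a) $X_1$ is centered, independent of $X_0$, and a $\Lambda$-Lipschitz function of a standard Gaussian vector.
- (b) Each $\psi_i$ is $\Lambda$-Lipschitz, and $p\le\Lambda d$. The matrix $\Sigma_i=\mathbb E[\psi_i(X_{t_i})\psi_i(X_{t_i})^\top]$ satisfies $\Sigma_i\preceq I$ and $\operatorname{tr}\Sigma_i\ge d/\Lambda$.
- (c) With $g_i=\mathbb E[\psi_i(X_{t_i})u^\top]$, the equation $\Sigma_iW_i^\star=g_i$ has a solution with $\|W_i^\star\|\le\Lambda$.

Part (a) allows strongly log-concave targets and many multimodal ones. Part (c) holds, after enlarging $\Lambda$, whenever the spectra of the $\Sigma_i$ are bounded away from zero. The features need not represent $v^\star$. Part (b) gives $p\asymp d$, so $m/N\asymp d/n$. Assumption 1 is in force throughout, and $c,C$ denote positive constants that depend only on $\Lambda$ and their subscripts.

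Up to an irreducible constant, the RF risk is
$$\mathcal E(W)=\operatorname{avg}_i\mathbb E\|W_i^\top\psi_i(X_{t_i})-v^\star(t_i,X_{t_i})\|^2=\mathcal E(W^\star)+\operatorname{avg}_i\|\Sigma_i^{1/2}(W_i-W_i^\star)\|_F^2.\tag{1}$$

As in [1], we assume that the exact flow $\dot Z_t=v^\star(t,Z_t)$, $Z_0\sim\rho_0$, is well posed and has finite straightness parameter
$$\mathcal S_K=\max_iK\int_{t_i}^{t_{i+1}}\mathbb E\Big\|\frac{d}{dt}v^\star(t,Z_t)\Big\|^2dt.$$
Theorem 4 of [1], which builds on [9], states that if each $W_i^\top\psi_i$ is $L$-Lipschitz, then
$$\mathcal W_2^2(\rho_W,\rho_1)\le C_L\{\mathcal E(W)+\mathcal S_K/K^2\}.\tag{2}$$
Our benchmark is $\Delta=\mathcal E(W^\star)+\mathcal S_K/K^2$, the guarantee that (2) gives for a probe trained on infinite data. The natural scale of all these squared errors is $d$.

## 3 Repeated self-distillation

Fix a time step and drop its index. Choose subsets $I_0,\dots,I_k$ of its $n$ interpolants. Let $\operatorname{Ridge}(I,T)$ minimize $|I|^{-1}\|T-\Psi_IW\|_F^2+\lambda\|W\|_F^2$, and define
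$$\widehat W^{(0)}=\operatorname{Ridge}(I_0,U_{I_0}),\qquad \widehat W^{(j)}=\operatorname{Ridge}\big(I_j,\,(1-\xi_j)U_{I_j}+\xi_j\Psi_{I_j}\widehat W^{(j-1)}\big).\tag{3}$$
The student is $\widehat W=\widehat W^{(k)}$.

In *same-sample SD*, every $I_j$ is the full sample. The case $k=1$ is the procedure of [1]. In *split SD*, the $I_j$ are disjoint and have size $\lfloor n/(k+1)\rfloor$. Neither version uses new data or changes the cost of sampling.

We parametrize the mixing coefficients by a polynomial. Given $a_0=1$ and nonzero $a_1,\dots,a_k$, set
$$q(s)=\sum_{l=0}^k(-1)^la_ls^l,\qquad \xi_j=-\lambda\,\frac{a_{k-j+1}}{a_{k-j}}.\tag{4}$$
If all roots of $q$ are positive, then every $a_l$ is positive and every $\xi_j$ is negative.

**Proposition 2 (Moments of the student).** Let $\gamma\ge1$, $d\le\gamma n$ and $1\le k<n$. Suppose that all $a_l>0$, put $Q=q(-1)$, and let $\lambda\ge k^2\gamma Q$. Then split SD satisfies, for all $z\in\mathbb R^p$,
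$$\|\mathbb E\widehat W-(I-q(\Sigma))W^\star\|\le \frac{Ck^2\gamma Q}{\lambda},\qquad \mathbb E\|\widehat W^\top z\|^2\le Q^2(Ck\gamma)^k\|z\|^2.$$

For $q(s)=(1-s)^k$, the matrix $(I-q(\Sigma))W^\star$ is the $k$th iterate of population gradient descent. The mean of the student can therefore approach $W^\star$, although each realization has rank at most $n$.

## 4 Generative consequences

### 4.1 Generation error of the student

The sampler follows the mean head even when the variance is large.

**Proposition 3 (Averaging over steps).** Let the heads $\widehat W_i$ be independent, with $\mathbb E\|\widehat W_i^\top z\|^2\le\sigma_i^2\|z\|^2$ for all $z$. Suppose that $\operatorname{avg}_i\sigma_i^2\le\sigma^2\le K$ and $\operatorname{avg}_i\|\mathbb E\widehat W_i\|\le M$. Then
$$\mathbb E\,\mathcal W_2^2(\rho_{\widehat W},\rho_{\mathbb E\widehat W})\le C_M\,d\sigma^2/K.$$

Define $\beta_k=\max_i\|\Sigma_i(I-\Sigma_i)^{2k}\|$. We always have $\beta_k\le1/(2k+1)$. If all $\Sigma_i\succeq I/\kappa$, then $\beta_k\le e^{-2k/\kappa}$.

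**Theorem 4 (Generation at every aspect ratio).** Let $\gamma\ge1$, $d\le\gamma n$ and $1\le k<n$.

(a) Run split SD with $\lambda\ge2^kk^2\gamma\sqrt K$ and
$$\xi_j=-\frac{\lambda j}{k+1-j},\qquad j=1,\dots,k.$$
There is a constant $C_0=C_0(\Lambda)$ such that, whenever $(C_0k\gamma)^k\le K$,
$$\frac1d\,\mathbb E\,\mathcal W_2^2(\rho_{\widehat W},\rho_1)\le C\Big\{\frac\Delta d+\beta_k+\frac{(C_0k\gamma)^k}{K}\Big\}.$$

(b) Suppose that $\lambda\ge\sqrt n$ and $\min(n,K)\ge C_{k,\gamma}$. There are deterministic mixing coefficients, depending on the law of the features at each step, for which same-sample SD satisfies
$$\frac1d\,\mathbb E\,\mathcal W_2^2(\rho_{\widehat W},\rho_1)\le C\Big\{\frac\Delta d+\beta_k\Big\}+C_{k,\gamma}\Big(\frac1n+\frac1K\Big).$$

### 4.2 Separation from every teacher

Given the training data, let $\mathcal V$ consist of the following models.

1. All ridge teachers and all students (3) with $\xi_j\in[0,1]$. Any number of rounds is allowed, each with its own penalty $\lambda\ge0$, provided consecutive subsets are equal or disjoint.
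2. All one-round same-sample students whose risk $\mathcal E$ is at most that of their teacher.

Tuning parameters may vary with the time step and depend on all the data. The second class includes the oracle students of [1], with uniform or time-dependent mixing, for every teacher penalty.

**Theorem 5 (Teachers and risk-tuned students return noise).** If $n\le cd$, then for every $\delta\in(0,1)$, with probability at least $1-\delta-6Ke^{-cd}$,
$$\sup_{W\in\mathcal V}\frac1d\,\mathcal W_2^2(\rho_W,\rho_0)\le\frac C\delta\cdot\frac nd.$$

The distance here is to the source $\rho_0$. Combining the two theorems gives the separation.

**Corollary 6 (From noise to the target).** Consider a sequence of problems with fixed $\Lambda$ and $\Delta=o(d)$. Suppose that $n\to\infty$, $\gamma=d/n\to\infty$, $\log\gamma=o(\log K)$ and $\log K=o(d)$. If $k\to\infty$ slowly enough, the student of Theorem 4(a) satisfies
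$$\mathcal W_2(\rho_{\widehat W},\rho_1)=o_{\mathbb P}(\sqrt d),$$
whereas
$$\inf_{W\in\mathcal V}\mathcal W_2(\rho_W,\rho_1)=\mathcal W_2(\rho_0,\rho_1)+o_{\mathbb P}(\sqrt d).$$

For a fixed accuracy, the sample can be polynomially smaller than the number of features. Fix $k$ and take $K=d$ and $\gamma=d^{1/(2k)}$, so that $N\asymp m^{1-1/(4k)}$. If $\Delta=o(d)$, the student's squared error per coordinate is at most $C\beta_k+o(1)$. Every model in $\mathcal V$ still returns noise.

## 5 The price in velocity risk

Could a better method generate accurately while keeping its velocity risk small? We answer this in the Gaussian linear model.

Fix $\kappa>1$. Let $\psi_i(x)=x$ and $\rho_1=\mathcal N(0,\Omega)$, where $\Omega$ is unknown and $I/\kappa\preceq\Omega\preceq I$. Here $m/N=d/n$ exactly.

Call a learner *stepwise equivariant* if each $\widehat W_i$ is a measurable function of the $n$ endpoint pairs at step $i$, and applying an orthogonal matrix $O$ to those endpoints changes $\widehat W_i$ to $O\widehat W_iO^\top$. The function may be nonlinear and may depend on $i$. Examples include ridge, early stopping, spectral shrinkage and both forms of SD, with fixed parameters or with cross-validation within each step.

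Fix any sequence with $n,d,K\to\infty$ and $d/n\to\gamma\in(0,\infty)$. Let $R_\gamma(\varepsilon)$ be the infimum of the $R$ for which some sequence of stepwise equivariant learners satisfies
$$\limsup\,\sup_\Omega\frac{\mathbb E\,\mathcal W_2^2(\rho_{\widehat W},\rho_1)}d\le\varepsilon^2,\qquad \limsup\,\sup_\Omega\frac{\mathbb E\,\mathcal E(\widehat W)}d\le R.\tag{5}$$

**Theorem 7 (Threshold and exponent).** Put $\mu=(\sqrt\kappa+1)/(\sqrt\kappa-1)$, and let $k$ be a positive integer.

(a) If $\gamma<1$, then $R_\gamma(\varepsilon)\le2\gamma/(1-\gamma)$ for every $\varepsilon\ge0$.

(b) If $\gamma>1$, $k>11/(\gamma-1)$ and $\varepsilon\le\mu^{-k}/(8\sqrt\kappa\,k^2)$, then
$$R_\gamma(\varepsilon)\ge\frac{\gamma^k}{512\,\kappa k^3}-2.$$

(c) If $\gamma>1$ and $\varepsilon\ge C_\kappa\mu^{-k}$, then $R_\gamma(\varepsilon)\le(C_\kappa k\gamma)^k$. This bound is achieved by $k$ rounds of split SD with negative mixing.

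For each fixed $\gamma>1$, part (b) gives
$$R_\gamma(\varepsilon)\ge\varepsilon^{-\log\gamma/\log\mu+o(1)}\qquad(\varepsilon\to0).$$
The zero field has $\mathcal E(0)\le2d$. Hence any learner in this class that generates accurately enough has a larger worst-case velocity risk than the zero field.

Parts (b) and (c) also identify the exponent. As $\gamma\to\infty$, the lower and upper limits of $\log R_\gamma(\varepsilon)/\log\gamma$ are both
$$\frac{\log(1/\varepsilon)}{\log\mu}+O_\kappa\big(\log\log(1/\varepsilon)\big)\qquad(\varepsilon\to0).$$

Finally, ridge teachers have bounded risk per coordinate for every $\gamma>1$ (Appendix C.3). By part (b), no stepwise equivariant choice of penalties makes them uniformly consistent. The separation between teachers and students therefore begins exactly at the interpolation threshold.

## 6 Discussion

Self-distillation can turn a learner that outputs noise into a consistent generator. In the regime where it does so, minimizing velocity risk rejects the successful student. Mixing coefficients intended for generation should therefore be judged by the bias of the field or by the generated samples.

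The results concern fixed features and fixed interpolants, with a free head at each sampling step. They are not minimax bounds for learning $\rho_1$: tying heads across time or drawing more interpolants changes the ratio $m/N$. The lower bound of Theorem 7 does not cover learners that pool steps. Its exponent is sharp for large $\gamma$, and the exact exponent at fixed $\gamma$ remains open. We prove nothing about networks trained end to end.

# Supplement

Appendices A, B and C prove the results of Sections 3, 4 and 5.

## A Proofs for Section 3

### A.1 A concentration lemma

**Lemma 8.** Let $\zeta$ be one of $u$, $\psi_i(X_{t_i})$ and $\Sigma_i^{1/2}\psi_i(X_{t_i})$. Let $\Xi$ have $n$ independent rows distributed as $\zeta$. For $x\ge0$, with probability at least $1-2e^{-x}$,
$$\big\|\Xi\Xi^\top-\mathbb E\|\zeta\|^2I_n\big\|\le C\{\sqrt{d(n+x)}+n+x\}.$$
Moreover, for $r\ge1$, we have $\mathbb E\|\Xi\|^r\le C_r(d+n)^{r/2}$ and $\mathbb E|z^\top\zeta|^r\le C_r\|z\|^r$.

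*Proof.* In each case $\zeta$ is a $C$-Lipschitz function of a standard Gaussian vector, and $\|\mathbb E\zeta\|\le1$. Gaussian concentration gives the last claim, and hence $\mathbb E\|\zeta\|^2\le Cd$.

For a unit vector $a\in\mathbb R^n$, the variable $f=\|\Xi^\top a\|$ is a $C$-Lipschitz function of all the underlying Gaussians. Its second moment is
$$\mathbb Ef^2=\operatorname{tr}\operatorname{Cov}(\zeta)+\Big(\sum_ja_j\Big)^2\|\mathbb E\zeta\|^2,$$
which is within $n$ of $\mathbb E\|\zeta\|^2$.

Take a $1/4$-net of the sphere with at most $9^n$ points. By concentration and a union bound, $|f-(\mathbb Ef^2)^{1/2}|\le C\sqrt{n+x}$ throughout the net, with probability at least $1-2e^{-x}$. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on the net. This proves the first claim, and integrating the tail bounds the moments of $\|\Xi\|$. ∎

### A.2 Proof of Proposition 2

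**Expansion.** Define
$$\widehat\Sigma_j=\frac{\Psi_{I_j}^\top\Psi_{I_j}}{|I_j|},\qquad \widehat g_j=\frac{\Psi_{I_j}^\top U_{I_j}}{|I_j|},\qquad M_j=\lambda(\widehat\Sigma_j+\lambda I)^{-1},$$
and put $S_j=M_j\widehat\Sigma_j$ and $G_j=M_j\widehat g_j$. Then (3) reads
$$\widehat W^{(0)}=G_0/\lambda,\qquad \lambda\widehat W^{(j)}=(1-\xi_j)G_j+\xi_jS_j\widehat W^{(j-1)}.$$
Substituting (4), with $a_{k+1}=0$, gives
$$\widehat W=\sum_{l=0}^k(-1)^l\Big(a_{l+1}+\frac{a_l}\lambda\Big)S_k\cdots S_{k-l+1}G_{k-l}.\tag{6}$$
This identity holds for any subsets and any nonzero $a_1,\dots,a_k$.

**One fold.** Each fold has size $n_0\ge n/(4k)$. Drop the fold index, so that $\Psi$ and $U$ have $n_0$ rows. Since $M\widehat\Sigma M\preceq\widehat\Sigma$,
$$\|Sz\|\le\|\widehat\Sigma z\|\le\frac{\|\Psi\|\|\Psi z\|}{n_0},\qquad \|\widehat gy\|\le\frac{\|\Psi\|\|Uy\|}{n_0},\qquad \|G^\top z\|\le\frac{\|U\|\|\Psi z\|}{n_0}.$$
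For unit $y,z$, Lemma 8 and Cauchy–Schwarz bound the second moment of each right side by $\Gamma:=Ck\gamma\ge1$.

**Mean.** Write $\bar S=\mathbb ES$ and $\bar G=\mathbb EG$. Then $0\preceq\bar S\preceq\Sigma\preceq I$ and $\|\bar G\|\le\sqrt\Gamma$. The identity $I-M=S/\lambda$ gives
$$0\preceq\widehat\Sigma-S\preceq\widehat\Sigma^2/\lambda,\qquad \widehat g-G=S\widehat g/\lambda.$$
By the one-fold bounds, $\|\Sigma-\bar S\|\le\Gamma/\lambda$ and $\|g-\bar G\|\le\Gamma/\lambda$. Since $\|g\|\le\Lambda$,
$$\|\bar S^l\bar G-\Sigma^lg\|\le(1+l\Lambda)\Gamma/\lambda.$$
The folds are independent, so the $l$th product in (6) has mean $\bar S^l\bar G$. Also,
$$\sum_{l<k}(-1)^la_{l+1}\Sigma^lg=(I-q(\Sigma))W^\star.$$
Summing the errors gives the bound $CkQ\Gamma/\lambda$, as claimed.

**Second moment.** Conditioning on one fold at a time gives
$$\mathbb E\|G_{k-l}^\top S_{k-l+1}\cdots S_kz\|^2\le\Gamma^{l+1}\|z\|^2.$$
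By Minkowski's inequality, $\widehat W^\top z$ has $L^2$ norm at most $Q\Gamma^{k/2}(1+\sqrt\Gamma/\lambda)\|z\|$. Finally, $\sqrt\Gamma/\lambda\le C$. ∎

## B Proofs for Section 4

Comparing $\psi_i(x)$ with $\psi_i(X_{t_i})$ and taking expectations gives the growth bound
$$\|\psi_i(x)\|\le C(\sqrt d+\|x\|).\tag{7}$$

### B.1 Proof of Proposition 3

Let $Y_i$ and $\bar Y_i$ be the samplers for $\widehat W$ and $\bar W=\mathbb E\widehat W$, started at the same point. By (7),
$$\sqrt d+\|\bar Y_{i+1}\|\le(1+Ch\|\bar W_i\|)(\sqrt d+\|\bar Y_i\|).$$
Hence $\mathbb E\|\psi_i(\bar Y_i)\|^2\le C_Md$.

The difference $e_i=Y_i-\bar Y_i$ satisfies
$$e_{i+1}=e_i+h\bar W_i^\top\{\psi_i(Y_i)-\psi_i(\bar Y_i)\}+h(\widehat W_i-\bar W_i)^\top\psi_i(Y_i).$$
The head $\widehat W_i$ is independent of $(Y_i,\bar Y_i)$, so the last term is conditionally centered. Its second moment is at most $h^2\sigma_i^2\,\mathbb E\|\psi_i(Y_i)\|^2$. Therefore
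$$\mathbb E\|e_{i+1}\|^2\le\big\{(1+h\Lambda\|\bar W_i\|)^2+2h^2\Lambda^2\sigma_i^2\big\}\mathbb E\|e_i\|^2+C_Mh^2\sigma_i^2d.$$
The product of the factors in braces is at most $\exp(2\Lambda M+2\Lambda^2)$. Thus $\mathbb E\|e_K\|^2\le C_Md\sigma^2/K$. Given the training data, $(Y_K,\bar Y_K)$ is a coupling of the two generated laws. ∎

### B.2 Proof of Theorem 4

We first record a general bound. Suppose that independent heads satisfy the second-moment conditions of Proposition 3, and that
$$\|\mathbb E\widehat W_i-(I-q_i(\Sigma_i))W_i^\star\|\le\eta\le C,\qquad \|q_i(\Sigma_i)\|\le1.$$
The mean heads then have norm at most $C$. Apply (1) and (2) to them, using $\|A\|_F^2\le d\|A\|^2$ for matrices with $d$ columns. Together with Proposition 3, this gives
$$\frac1d\,\mathbb E\,\mathcal W_2^2(\rho_{\widehat W},\rho_1)\le C\Big\{\frac\Delta d+\max_i\|\Sigma_iq_i(\Sigma_i)^2\|+\eta^2+\frac{\sigma^2}K\Big\}.\tag{8}$$

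**Part (a).** Take $q(s)=(1-s)^k$. Then $a_l=\binom kl$, $Q=2^k$, and (4) gives the stated coefficients. Proposition 2 yields $\eta\le C/\sqrt K$ and $\sigma^2=(C_0k\gamma)^k$. Now apply (8).

**Part (b).** Fix a step. In this part, constants may depend on $(\Lambda,k,\gamma)$, all matrix powers have degree at most $k+1$, and $\approx$ means equality up to $O(n^{-1/2})$ in operator norm. By Lemma 8, $\|\Psi\|/\sqrt n$ and $\|U\|/\sqrt n$ have bounded moments of every order.

Let $(\psi,u)$ be the last sample. Write $\widehat\Sigma=A+\psi\psi^\top/n$, where $A$ is independent of that sample. With $\tau_j=\psi^\top A^j\psi/n$, we have $\widehat\Sigma A^j\psi=A^{j+1}\psi+\tau_j\psi$. By induction,
$$\widehat\Sigma^l\psi=\sum_{j=0}^l\pi_{lj}A^j\psi,\qquad \pi_{ll}=1,$$
where each $\pi_{lj}$ is a fixed polynomial in $\tau_0,\dots,\tau_{l-1}$.

We have $|\tau_j|\le(\|\Psi\|/\sqrt n)^{2j+2}$. The gradient of $\tau_j$ with respect to $\Psi$ has Frobenius norm at most
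$$(2j+2)\,n^{-1/2}(\|\Psi\|/\sqrt n)^{2j+1}.$$
The matrix $\Psi$ is a Lipschitz function, in Frobenius norm, of a Gaussian vector. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}\pi_{lj}=O(1/n)$. Also, $\mathbb E\pi_{lj}=O(1)$.

For unit $y,z$, the variables $z^\top A^j\psi$ and $y^\top u$ have bounded fourth moments. Exchangeability and Hölder's inequality now give
$$\mathbb E[\widehat\Sigma^l\widehat g]=\mathbb E[\widehat\Sigma^l\psi u^\top]\approx\sum_{j\le l}(\mathbb E\pi_{lj})\,\mathbb E[A^j]\,g.$$
Replacing $u$ by $\psi$ in this argument gives
$$\mathbb E[\widehat\Sigma^{l+1}]\approx\sum_{j\le l}(\mathbb E\pi_{lj})\,\mathbb E[A^j]\,\Sigma.$$

Next, $\widehat\Sigma^j-A^j=n^{-1}\sum_{a+b=j-1}\widehat\Sigma^a\psi\psi^\top A^b$. The $L^2$ norms of $\|\widehat\Sigma^a\psi\|$ and $\psi^\top A^bz$ are $O(\sqrt n)$ and $O(1)$, respectively. Hence $\mathbb E[A^j]\approx\mathbb E[\widehat\Sigma^j]$.

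By induction, $\mathbb E[\widehat\Sigma^l]$ is, up to $\approx$, a monic polynomial of degree $l$ in $\Sigma$ with bounded coefficients. It follows that
$$\mathbb E[\widehat\Sigma^l\widehat g]\approx P_l(\Sigma)g,$$
where $P_l$ is monic of degree $l$, with bounded coefficients determined by the law of $\Psi$.

Solving a unit triangular system gives bounded $a_1,\dots,a_k$ such that
$$\sum_{l<k}(-1)^la_{l+1}P_l(s)=\frac{1-(1-s)^k}s.$$
Replace any zero $a_l$ by $n^{-1/2}$, and define the $\xi_j$ by (4).

In same-sample SD, the $l$th product in (6) is $M^{l+1}\widehat\Sigma^l\widehat g$, and $\|I-M\|\le\|\widehat\Sigma\|/\lambda$. Since $\lambda\ge\sqrt n$, we obtain
$$\mathbb E\widehat W\approx(I-(I-\Sigma)^k)W^\star,\qquad \mathbb E\|\widehat W\|^2=O(1).$$
When $n$ and $K$ are large enough, $\eta\le1$ and $\sigma^2\le K$. Apply (8) with $q_i(s)=(1-s)^k$. Its leading constant depends only on $\Lambda$. ∎

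### B.3 Proof of Theorem 5

The numbers $\operatorname{tr}\Sigma_i$, $\operatorname{tr}\Sigma_i^2$ and $\mathbb E\|u\|^2$ all lie in $[cd,Cd]$. For the second, use $\operatorname{tr}\Sigma_i^2\ge(\operatorname{tr}\Sigma_i)^2/p$.

Apply Lemma 8 with $n\le x=cd$ and $c$ small. With probability at least $1-6Ke^{-cd}$, for every $i$, each of
$$\Psi_i\Psi_i^\top,\qquad \Psi_i\Sigma_i\Psi_i^\top,\qquad U_iU_i^\top$$
has spectrum between $1/2$ and $3/2$ times the corresponding number. We work on this event and show that every $W\in\mathcal V$ has the form
$$W_i=\Psi_i^\top\alpha_i,\qquad \operatorname{avg}_i\,d\|\alpha_i\|^2\le C.\tag{9}$$

**Teachers and convex students.** Fix a step, and put $J=\Psi\Psi^\top$ and $\tau=\operatorname{tr}\Sigma$. A ridge fit to targets $T$ on a subset $I$ equals
$$\Psi_I^\top(J_{II}+\lambda')^{-1}T,\qquad \lambda'=|I|\lambda\ge0.$$
Its predictions on $I$ have norm at most $\|T\|$. So do its predictions on a disjoint subset $I'$, because $\|J_{I'I}\|\le\|J-\tau I_n\|\le\tau/2$ and $\|J_{II}^{-1}\|\le2/\tau$.

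By convexity and induction, the targets in every round have norm at most $\|U\|$. Thus $\|\alpha\|\le2\|U\|/\tau\le C/\sqrt d$, which proves (9). These heads also have norm at most $C$.

**Students with no larger risk.** Let $W_i^0$ be the teacher. The student is $W_i^0+\Psi_i^\top\alpha_i'$, where
$$\alpha_i'=-\xi_i\lambda_i'(J_i+\lambda_i')^{-2}U_i.$$
If $\alpha_i'\ne0$, its $n$ singular values are within a factor $9\sqrt3$ of one another. Hence $D_i=\Sigma_i^{1/2}\Psi_i^\top\alpha_i'$ satisfies
$$\|D_i\|_F^2\ge cd\|\alpha_i'\|_F^2\ge cdn\|\alpha_i'\|^2.$$
Since $D_i$ has rank at most $n$, the risk condition and (1) give
$$\operatorname{avg}_i\|D_i\|_F^2\le2\operatorname{avg}_i\langle D_i,\Sigma_i^{1/2}(W_i^\star-W_i^0)\rangle_F\le C\sqrt n\operatorname{avg}_i\|D_i\|_F.$$
Therefore $\operatorname{avg}_i\|D_i\|_F^2\le Cn$, and (9) follows.

**Displacement of the sampler.** Write $\mathbb E'$ for expectation over $Y_0$ alone, and set
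$$w_i=\sqrt d\,\|\alpha_i\|,\qquad r_i^2=d^{-1}\,\mathbb E'\|\Psi_i\psi_i(Y_0)\|^2,\qquad y_i^2=\mathbb E'\|Y_i-Y_0\|^2.$$
Since $\|W_i\|\le Cw_i$, comparing $\psi_i(Y_i)$ with $\psi_i(Y_0)$ gives
$$y_{i+1}\le(1+Chw_i)y_i+hw_ir_i.$$
By (9) and Cauchy–Schwarz,
$$\mathcal W_2^2(\rho_W,\rho_0)\le y_K^2\le C\operatorname{avg}_ir_i^2.$$
The right side does not depend on $W$. Taking the unconditional expectation over the training data and using (7),
$$\mathbb Er_i^2=\frac nd\,\mathbb E[\psi_i(Y_0)^\top\Sigma_i\psi_i(Y_0)]\le Cn.$$
Markov's inequality completes the proof. ∎

### B.4 Proof of Corollary 6

Choose $k\to\infty$ with $k<n$ and $k\log(C_0k\gamma)\le\frac12\log K$. Apply Theorem 4(a), then Theorem 5 with $\delta=\gamma^{-1/2}$, and use the triangle inequality. ∎

## C Proofs for Section 5

In the Gaussian model,
$$\Sigma_i=(1-t_i)^2I+t_i^2\Omega,\qquad W_i^\star=\Sigma_i^{-1}\{t_i\Omega-(1-t_i)I\}.$$
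The spectrum of $\Sigma_i$ lies in $[b_i/\kappa,b_i]$, where $b_i=(1-t_i)^2+t_i^2\in[1/2,1]$. Assumption 1 holds with $\Lambda=2\kappa$. We have $\mathcal E(W^\star)=0$ and $\|\Sigma_i^{1/2}W_i^\star\|_F^2\le\mathbb E\|u\|^2\le2d$.

The exact flow is $Z_t=\{(1-t)^2I+t^2\Omega\}^{1/2}Z_0$. Differentiating twice gives $\Delta\le C_\kappa d/K^2$.

### C.1 Proof of Theorem 7(a) and (c)

**Part (a).** Use the ridgeless teacher. By joint Gaussianity, $U_i=\Psi_iW_i^\star+E_i$, where $E_i$ is independent of $\Psi_i$. Its rows are independent and centered, with covariance of trace at most $2d$.

The teacher is unbiased. The inverse Wishart identity $\mathbb E(\Psi_i^\top\Psi_i)^{-1}=\Sigma_i^{-1}/(n-d-1)$ gives
$$\mathbb E\,\mathcal E(\widehat W)\le\frac{2d^2}{n-d-1},\qquad \sigma^2\le4\kappa^2+\frac{4\kappa d}{n-d-1}.$$
Apply (8) with $q_i=0$ and $\eta=0$.

**Part (c).** Let $T_k$ be the Chebyshev polynomial of degree $k$. At step $i$, use (4) with
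$$q_i(s)=T_k\Big(\frac{\kappa+1-2\kappa s/b_i}{\kappa-1}\Big)\Big/\,T_k\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
Then $q_i(0)=1$ and $\|q_i(\Sigma_i)\|\le\min(1,2\mu^{-k})$. The roots lie in $[1/(2\kappa),1]$. Hence all mixing coefficients are negative and $q_i(-1)\le(1+2\kappa)^k$.

Eventually $d\le2\gamma n$. Letting $\lambda\to\infty$, Proposition 2 gives $\eta\to0$ and $\sigma^2\le(C_\kappa k\gamma)^k$. By (8), the limiting squared generation error per coordinate is at most $C_\kappa\mu^{-2k}$. By (1), $\mathbb E\,\mathcal E(\widehat W)\le(2\sigma^2+4)d$. ∎

### C.2 Proof of Theorem 7(b)

The proof has two parts. Accurate generation forces the time-averaged mean head to act as $\frac12\log s$ on an eigendirection of variance $s$. A learner with small risk cannot produce a large $k$th difference in $s$.

Suppose that (5) holds, and fix $R'>R$. Since $\Sigma_i\succeq I/(2\kappa)$, eventually every admissible $\Omega$ satisfies
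$$\operatorname{avg}_i\mathbb E\|\widehat W_i\|_F^2\le B^2d,\qquad B^2=4\kappa(R'+2).\tag{10}$$

**Step 1: a difference functional.** For $a=0,\dots,k$, let
$$s_a=\frac{1+\kappa^{-1}}2+\frac{1-\kappa^{-1}}2\cos\frac{a\pi}k,$$
so that $s_0=1$. Let $\omega_a=(-1)^a/k$, halved for $a=0$ and $a=k$, and define $\mathcal Lf=\sum_a\omega_af(s_a)$. Note that $\sum_a|\omega_a|=1$.

Parametrize $s\in[1/\kappa,1]$ by an angle $\varphi$, as in the definition of $s_a$. Discrete orthogonality shows that $\mathcal L$ maps $\cos l\varphi$ to $1$ if $l$ is an odd multiple of $k$, and to $0$ otherwise. Moreover, $s$ is proportional to $1+2\mu^{-1}\cos\varphi+\mu^{-2}$, so
$$\log s=\text{const}+2\sum_{l\ge1}\frac{(-1)^{l+1}\mu^{-l}}l\cos l\varphi.$$
The terms that survive $\mathcal L$ have one sign. Hence
$$\ell:=|\mathcal L\log|\ge2\mu^{-k}/k.\tag{11}$$

The functional $\mathcal L$ annihilates polynomials of degree below $k$, so it is a multiple of the $k$th divided difference. Put $m_l=\sum_a\omega_a(1-s_a)^l$. These numbers vanish for $l<k$. For $l\ge k$ they have a common sign, by the mean value theorem for divided differences. Since $\log s=-\sum_{l\ge1}(1-s)^l/l$,
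$$\ell=\sum_{l\ge k}|m_l|/l.\tag{12}$$

**Step 2: what accurate generation requires.** Split $\mathbb R^d$ orthogonally into $V_0,\dots,V_k$, with $\dim V_a=\lfloor d/(2k^2)\rfloor$ for $a\ge1$. Then $D=\dim V_0$ satisfies $D/d\to1-1/(2k)$.

Let $\Omega_0$ act as $s_a$ on $V_a$. For a unit vector $e\in V_0$, define
$$\Omega_{a,e}=\Omega_0-(1-s_a)ee^\top,\qquad H_a=\operatorname{avg}_i\mathbb E_{\Omega_{a,e}}[e^\top\widehat W_ie].$$
By equivariance, $H_a$ does not depend on $e$. The covariance $\Omega_{a,e}$ is admissible, and $e$ is an eigenvector with eigenvalue $s_a$. For large $d$, every eigenspace of $\Omega_{a,e}$ has dimension at least $d/(4k^2)$.

Under $\Omega_{a,e}$, the matrices $\mathbb E\widehat W_i$ and $\mathbb E[\widehat W_i\widehat W_i^\top]$ commute with every orthogonal matrix that preserves these eigenspaces. They are therefore scalar on each eigenspace. Consequently, Proposition 3 applies with
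$$\sigma_i^2=\frac{4k^2}d\,\mathbb E\|\widehat W_i\|_F^2,\qquad M=\sigma=2kB.$$
Together with (5), it gives $\mathcal W_2(\rho_{\mathbb E\widehat W},\rho_1)\le(\varepsilon+o(1))\sqrt d$.

On the eigenspace containing $e$, the sampler with the mean heads multiplies by
$$P=\prod_i(1+hw_i),\qquad w_i=\mathbb E[e^\top\widehat W_ie].$$
We have $\sum_i(hw_i)^2\le\sigma^2/K\to0$. Thus eventually $P>0$, and $\log P=H_a+o(1)$.

The laws $\rho_{\mathbb E\widehat W}$ and $\rho_1$ are centered Gaussians with commuting covariances. Their squared Wasserstein distance is therefore at least $(P-\sqrt{s_a})^2d/(4k^2)$. This gives $|P-\sqrt{s_a}|\le2k\varepsilon+o(1)$. In particular, $P\ge1/(2\sqrt\kappa)$ eventually, and
$$|H_a-\tfrac12\log s_a|\le4\sqrt\kappa\,k\varepsilon+o(1)\le\frac{\mu^{-k}}{2k}+o(1).$$
By (11),
$$\Big|\sum_a\omega_aH_a\Big|\ge\frac\ell4-o(1).\tag{13}$$

**Step 3: what small risk permits.** Let $L_{a,e}$ be the likelihood ratio of the $n$ pairs at one step, under $\Omega_{a,e}$ relative to $\Omega_0$. Write $\mathbb E_0$ for expectation under $\Omega_0$. A two-dimensional Gaussian integral gives
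$$\mathbb E_0[L_{a,e}L_{b,e'}]=\{1-(1-s_a)(1-s_b)\chi^2\}^{-n/2},\qquad \chi=\langle e,e'\rangle.$$

Take $e,e'$ independent and uniform on the unit sphere of $V_0$. Define the matrix-valued statistic
$$F=\sum_a\omega_a\,\mathbb E_e[ee^\top L_{a,e}].$$
Let $F_i$ be its value on the data of step $i$. Then $\sum_a\omega_aH_a=\operatorname{avg}_i\mathbb E_0\langle\widehat W_i,F_i\rangle_F$. By (10) and Cauchy–Schwarz,
$$\Big|\sum_a\omega_aH_a\Big|^2\le B^2d\;\mathbb E_0\|F\|_F^2.\tag{14}$$

Write $(x)_l$ for the rising factorial. We have $\mathbb E\chi^{2j}=(1/2)_j/(D/2)_j$. Expanding in a binomial series, which converges absolutely, gives
$$\begin{aligned}\mathbb E_0\|F\|_F^2&=\sum_{a,b}\omega_a\omega_b\,\mathbb E\big[\chi^2\{1-(1-s_a)(1-s_b)\chi^2\}^{-n/2}\big]\\&=\frac1D\sum_{l\ge k}m_l^2\,\frac{(3/2)_l}{l!}\prod_{j=0}^{l-1}\frac{n+2j}{D+2j+2}.\end{aligned}$$
Since $(3/2)_l/l!\le l+1$, identity (12) implies
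$$\mathbb E_0\|F\|_F^2\le\frac{\ell^2}D\sup_{l\ge k}z_l,\qquad z_l=l^2(l+1)\prod_{j=0}^{l-1}\frac{n+2j}{D+2j+2}.$$

For $l\ge k$,
$$\frac{z_{l+1}}{z_l}\le\Big(1+\frac5l\Big)\frac{n+2l}{D+2l+2}\le1,$$
provided that $n(1+5/k)+8\le D$. This condition holds eventually, because $k>11/(\gamma-1)$ implies $\gamma(1-1/(2k))>1+5/k$. The supremum is then $z_k$, and
$$\frac dDz_k\longrightarrow k^2(k+1)\,\gamma^{-k}\Big(1-\frac1{2k}\Big)^{-k-1}\le8k^3\gamma^{-k}.$$

Combining this with (13) and (14) gives $1/16\le8B^2k^3\gamma^{-k}$. Equivalently, $R'+2\ge\gamma^k/(512\,\kappa k^3)$. Let $R'\downarrow R$. ∎

### C.3 Ridge teachers have bounded risk when $\gamma>1$

For every penalty, the teacher's Frobenius norm is at most that of the minimum-norm solution $\Psi_i^+U_i$. Use the decomposition $U_i=\Psi_iW_i^\star+E_i$ from Appendix C.1. The matrix $2\kappa\,\Psi_i\Psi_i^\top$ dominates a standard $n\times n$ Wishart matrix with $d$ degrees of freedom. Hence
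$$\mathbb E\|\Psi_i^+U_i\|_F^2\le4\kappa^2d+\frac{4\kappa dn}{d-n-1}.$$
By (1), $\mathbb E\,\mathcal E(\widehat W)/d$ is eventually bounded by a constant depending only on $\kappa$ and $\gamma$. Theorem 7(b) then gives an $\varepsilon_0(\kappa,\gamma)>0$ such that no stepwise equivariant ridge teacher meets the first condition in (5) with $\varepsilon\le\varepsilon_0$. ∎
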